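# A Short Proof of the Distribution-Free Safety Guarantee for Conformal Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment rule can raise average outcomes and still hurt many of the people it treats. Jin and Egami (2026) introduced conformal policy learning (CPL) to limit this risk. Their main theorem states that, in a randomized experiment of any size, CPL harms a new individual with probability at most a prescribed level.

We give a short, self-contained proof of this theorem for arbitrary known propensity scores and inclusion rules. The idea is to enroll the test unit in the experiment fictitiously. A harmed unit has the same proxy label in both arms, so the claim becomes a rank inequality for $n+1$ i.i.d. units. The proof uses no oracle p-value, no conditioning on the calibration set and no weighted exchangeability, and it does not need a monotone score. We also give short proofs of the accompanying welfare optimality and double robustness theorems, without uniform laws of large numbers.

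## 1 Introduction

Policy learning uses data on past individuals to choose treatments for future ones, usually by maximizing the mean outcome (Manski, 2004). Since gains to some can hide losses to others, one may also want to bound the chance of making a person worse off. For a new unit with features $X_{n+1}$ and binary potential outcomes $Y_{n+1}(0),Y_{n+1}(1)$, a learned policy $\hat\pi$ is *safe* at level $\alpha\in(0,1)$ if

$$
\mathbb P\big(Y_{n+1}(\hat\pi(X_{n+1}))<Y_{n+1}(0)\big)\le\alpha. \tag{1.1}
$$

Harm is never observed, because each unit reveals only one potential outcome. Jin and Egami (2026), henceforth JE, nevertheless obtain (1.1) in finite samples. They threshold a conformal p-value computed from proxy labels on a selected part of the data. This is their Theorem 3.1 for balanced experiments and their Theorem 4.1 in general.

### 1.1 Overview of contributions

JE's proof has four stages:

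1. Introduce unobservable harm labels and an oracle p-value, and compare it with the actual p-value using monotonicity of the score.
2. Condition on which units were selected for calibration.
3. Use Bayes' rule to find the density ratio between the test unit and a selected unit.
4. Invoke the validity of weighted conformal inference (Tibshirani et al., 2019).

Our proof, given in full in Section 3.2, removes the first three stages. We draw a treatment and an inclusion indicator for the test unit, and we keep the unselected units in the sample with weight zero. All $n+1$ units are then i.i.d. If the test unit is harmed and selected, its actual p-value is exactly its weighted rank. The fourth stage reduces to one deterministic inequality, which we prove in a sentence.

We then reprove JE's companion results, independently of the main proof. Welfare optimality follows from a law of large numbers at the test score alone. Model and rate double robustness both follow from one bound, obtained by evaluating the calibration curve at a single population cutoff.

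Section 2 fixes notation, Section 3 treats experiments, and Section 4 treats observational data. The companion results are proved in Appendix A.

### 1.2 Related Work

The procedure and its guarantees are due to JE, who build on conformal prediction (Vovk et al., 2005), conformal selection (Jin and Candès, 2023) and counterfactual conformal inference (Lei and Candès, 2021). We know of no other proof of their theorems.

The closest earlier argument is that of Harrison (2012) for importance-sampling p-values. The rank inequality (3.2) below is his, as is its combination with a change of measure and symmetry. Barber and Tibshirani (2025) and Pournaderi (2026) give further proofs of weighted conformal validity. Substituting any of these into JE's proof replaces stage 4 and leaves stages 1–3 in place. Our contribution is the fictitious enrollment that removes those stages. It rests on the inverse-probability identity of Horvitz and Thompson (1952).

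For the companion results, the worst-case harm function is the Fréchet–Hoeffding bound studied by Kallus (2022), and we identify the optimal policy by the same Neyman–Pearson argument as JE. The least-squares form of minimum-variance balancing weights (Zubizarreta, 2015) is well known; see Bruns-Smith et al. (2023). Bai and Jin (2026) also derive double robustness from a balancing condition. Controlling an empirical quantile by concentration at a fixed cutoff is a classical device.

## 2 Problem Setup and Conceptual Framework

### 2.1 Problem Setup

We work throughout in JE's sampling model.

**Assumption 2.1.** The labeled units $(X_i,Y_i(0),Y_i(1),T_i)$, $i\le n$, are i.i.d., with binary outcomes and treatments, and
$$\mathbb P(T_i=1\mid X_i,Y_i(0),Y_i(1))=e(X_i)\in(0,1).$$
We observe $X_i$, $T_i$ and $Y_i=Y_i(T_i)$. The test triplet $(X_{n+1},Y_{n+1}(0),Y_{n+1}(1))$ is an independent draw from the same population.

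All fitted functions come from an independent training sample. One of them is an inclusion function $\hat g:\mathcal X\times\{0,1\}\to[0,1]$. Unit $i$ is selected for calibration when $G_i=1$, where $G_i\sim\mathrm{Bern}(\hat g(X_i,T_i))$ is drawn with fresh randomness. The inclusion probability and its inverse are
$$q(x)=e(x)\hat g(x,1)+(1-e(x))\hat g(x,0),\qquad w(x)=1/q(x).$$

### 2.2 Harm Rate and Proxy Labels

A unit is *harmed* by treatment if $Y(1)=0$ and $Y(0)=1$. The left side of (1.1) is the probability that the test unit is of this type and is treated. JE's proxy label is
$$Y_i^\dagger=T_iY_i+(1-T_i)(1-Y_i).$$
The safety proof needs only one property of this label, which is immediate from the definition:

$$
\text{a harmed unit has } Y^\dagger=0 \text{ whichever treatment it receives.} \tag{2.1}
$$

## 3 Conformal Policy Learning with Randomized Experiments

Suppose $e$ is known. Given a fitted score $V:\mathcal X\times\{0,1\}\to\mathbb R$, CPL treats the test unit when $p_{n+1}\le\alpha$, where

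$$
p_{n+1}=\frac{w(X_{n+1})+\sum_{i=1}^n G_iw(X_i)\mathbf 1\{V(X_i,Y_i^\dagger)\le V(X_{n+1},0)\}}{w(X_{n+1})+\sum_{i=1}^nG_iw(X_i)}. \tag{3.1}
$$

### 3.1 Warm-up: Calibration without Selection

Take $\hat g\equiv1$, so that all weights equal one, and imagine randomizing the test unit like any other participant. The $n+1$ scores $V(X_i,Y_i^\dagger)$ are then i.i.d. If the test unit is harmed, its score is $V(X_{n+1},0)$ by (2.1), and $p_{n+1}$ is its rank divided by $n+1$. The usual rank bound gives safety. To handle selection, we let the test unit go through the selection step too.

### 3.2 Finite-Sample Safety Guarantee

**Theorem 3.1** (JE, Theorems 3.1 and 4.1). *Under Assumption 2.1, for any score $V$, any inclusion function with $q(X)>0$ almost surely, and any $\alpha\in(0,1)$,*
$$\mathbb P\big(Y_{n+1}(1)=0,\ Y_{n+1}(0)=1,\ p_{n+1}\le\alpha\big)\le\alpha .$$
*Thus $\hat\pi(X_{n+1})=\mathbf 1\{p_{n+1}\le\alpha\}$ satisfies (1.1).*

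Ties and unbounded weights are allowed, and JE's hypothesis that $V$ is nondecreasing in its second argument is not needed. Their balanced case has $e\equiv1/2$ and $\hat g(x,0)+\hat g(x,1)$ equal to a positive constant. Then $w$ is constant and cancels from (3.1).

**Proof.** Condition on the training sample. With fresh randomness, draw $T_{n+1}\sim\mathrm{Bern}(e(X_{n+1}))$ and then $G_{n+1}\sim\mathrm{Bern}(\hat g(X_{n+1},T_{n+1}))$, and let $Y_{n+1}^\dagger$ be the resulting proxy label. These draws play no part in the policy. The pairs
$$W_i=G_iw(X_i),\qquad S_i=V(X_i,Y_i^\dagger),\qquad i=1,\dots,n+1,$$
are i.i.d., and $\mathbb EW_i=1$. With all indices running over $1,\dots,n+1$, put
$$J=\Big\{j:\ \sum_iW_i\mathbf 1\{S_i\le S_j\}\le\alpha\sum_iW_i\Big\}.$$
Then

$$
\sum_{j\in J}W_j\le\alpha\sum_iW_i. \tag{3.2}
$$

Indeed, if $J$ is nonempty, the defining inequality for a member of $J$ with the largest score counts every member of $J$ on its left side.

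Let $A$ be the event in the theorem. It is determined by the variables present before the two extra draws. Given those variables, $W_{n+1}$ has mean $q(X_{n+1})w(X_{n+1})=1$. Hence $\mathbb P(A)=\mathbb E[W_{n+1}\mathbf 1_A]$.

If $A$ occurs and $W_{n+1}\ne0$, then $W_{n+1}=w(X_{n+1})$, and $S_{n+1}=V(X_{n+1},0)$ by (2.1). So $p_{n+1}\le\alpha$ says precisely that $n+1\in J$. By symmetry and (3.2),
$$
\mathbb P(A)\le\mathbb E\big[W_{n+1}\mathbf 1\{n+1\in J\}\big]
=\frac1{n+1}\,\mathbb E\sum_{j\in J}W_j
\le\frac{\alpha}{n+1}\,\mathbb E\sum_iW_i=\alpha. \qquad\blacksquare
$$

### 3.3 Optimality of Conformal Policy Learning

From now on, $P$ denotes expectation over a fresh unit $(X,Y(0),Y(1),T,G)$ with everything else held fixed, and $\|\cdot\|_r$ is the $L_r(P)$ norm. We write $P_n$ for the average over the $n$ labeled units. Put
$$\mu_k(x)=\mathbb E[Y(k)\mid X=x],\qquad \tau=\mu_1-\mu_0,$$
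$$b_1=1-\mu_1,\qquad b_0=\mu_0,\qquad \gamma=\min(b_0,b_1).$$

The probability of harm given $X$ is at most $\gamma(X)$. Equality holds for the coupling $1-Y(1)=\mathbf 1\{\xi\le b_1(X)\}$, $Y(0)=\mathbf 1\{\xi\le b_0(X)\}$, where $\xi$ is an independent uniform variable. Maximizing welfare subject to safety under every coupling therefore means solving

$$
\text{maximize }\ \mathrm{Welfare}(\pi)=P\mu_0+P[\tau\pi]\quad\text{subject to}\quad P[\gamma\pi]\le\alpha. \tag{3.3}
$$

Let $s=-\tau/\gamma\in[-\infty,\infty]$, with $0/0=0$, and define
$$H(t)=P[\gamma\mathbf 1\{s\le t\}],\qquad r^*=\sup\{r\le0:H(r)\le\alpha\},\qquad \pi^*=\mathbf 1\{s\le r^*\}.$$

Given fitted $\hat\mu_0,\hat\mu_1$, let $\hat\tau,\hat\gamma,\hat s$ be the plug-in estimates. JE select the arm with the smaller estimated $b_k$:

$$
\hat a(x)=\mathbf 1\{1-\hat\mu_1(x)\le\hat\mu_0(x)\},\qquad \hat g(x,k)=\mathbf 1\{k=\hat a(x)\}. \tag{3.4}
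$$

Write $B=\mathbf 1\{Y^\dagger=0\}$, $I_t=\mathbf 1\{\hat s(X)\le t\}$ and $\sigma=\hat s(X_{n+1})$. Their p-value is

$$
p_{n+1}=\frac{w(X_{n+1})/n+P_n[GwBI_\sigma]}{w(X_{n+1})/n+P_n[Gw]}, \tag{3.5}
$$

which is (3.1) with $V(x,y)=\arctan\hat s(x)+4y$.

**Theorem 3.2** (JE, Theorems 3.4 and 4.2). *Suppose $\|\hat\mu_k-\mu_k\|_2=o_P(1)$ for $k=0,1$, and $s(X)$ has no point mass in $[-\infty,\infty]$. With the choices (3.4) and (3.5), let $\hat\pi$ treat when $p_{n+1}\le\alpha$ and $\hat\tau(X_{n+1})>0$. Then $\pi^*$ solves (3.3), and $\mathbb E[Y_{n+1}(\hat\pi(X_{n+1}))]\to\mathrm{Welfare}(\pi^*)$.*

The proof is in Appendix A.1. It shows that $p_{n+1}$ approaches $H(s(X_{n+1}))$, which almost surely differs from $\alpha$.

## 4 Conformal Policy Learning with Observational Data

### 4.1 Learn-then-Balance Weights

Now $e$ is unknown. Take a fitted inclusion function $\hat g$, a real-valued score $\hat s$, and estimates $\hat\gamma$ of $\gamma$ and $\tilde w$ of $w$. Define
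$$\psi_t=(1,\ \hat\gamma I_t,\ \tilde w)^\top,\qquad \hat t=\sup\{t:P_n[\hat\gamma I_t]\le\alpha\},\qquad t^\circ=\sup\{t:P[\hat\gamma I_t]\le\alpha\}.$$
For a tolerance $\delta_n=O(n^{-1/2})$, the weights $\hat v_i\ge0$ of the selected units minimize $\sum_{i:G_i=1}\hat v_i^2$ subject to

$$
\frac1n\sum_{i:G_i=1}\hat v_i\psi_{\hat t}(X_i)-P_n\psi_{\hat t}\ \in\ \{0\}\times[-\delta_n,\delta_n]^2. \tag{4.1}
$$

These are JE's weights multiplied by $n/\sum_iG_i$, a factor that cancels in the p-value.

Lemma A.2 shows that, with probability tending to one, $\hat v_i=\hat v(X_i)$ for a function $\hat v$ linear in $\psi_{\hat t}$. As in JE, this function also supplies the test weight, so $p^{\rm obs}_{n+1}$ is (3.5) with $\hat v$ in place of $w$. On the exceptional event the policy may be arbitrary. The population counterparts are
$$\Sigma_t=P[q\psi_t\psi_t^\top],\qquad v_t=\psi_t^\top\Sigma_t^{-1}P\psi_t .$$

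**Assumption 4.1.** There are constants $c,C,\eta>0$ such that, with probability tending to one over the training sample:

- (i) $q\ge c$, $0\le\hat\gamma\le1$ and $0<\tilde w\le C$ on $\mathcal X$;
- (ii) $\lambda_{\min}(\Sigma_t)\ge c$ and $\inf_xv_t(x)\ge c$ whenever $|t-t^\circ|\le\eta$;
- (iii) $P[\hat\gamma I_{t^\circ-u}]\le\alpha-cu$ and $P[\hat\gamma I_{t^\circ+u}]\ge\alpha+cu$ for $0<u\le\eta$;
- (iv) given the training sample, $\hat s(X)$ has a density bounded by $C$.

This is the regularity assumption of JE's Appendix A.4. They state (ii) for $\Sigma_t/Pq$ and $(Pq)v_t$, which changes only the constants because $c\le Pq\le1$.

### 4.2 Doubly Robust Safety Guarantees

Let $R_n$ be the harm rate of $\mathbf 1\{p_{n+1}^{\rm obs}\le\alpha\}$ given the training sample, the labeled data and $G_1,\dots,G_n$.

**Theorem 4.2** (contains JE, Theorems 5.1 and 5.3). *Under Assumption 4.1,*
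$$(R_n-\alpha)_+=O_P(\Delta_n+n^{-1/2}),\qquad \Delta_n=\min\big\{\|\tilde w-w\|_1,\ \|\tilde w-w\|_\infty\|\hat\gamma-\gamma\|_1\big\}.$$
*In particular:*

- *(a) if $\|\tilde w-w\|_2=o_P(1)$ or $\|\hat\gamma-\gamma\|_2=o_P(1)$, then $\limsup_n\mathbb ER_n\le\alpha$;*
- *(b) if $\|\tilde w-w\|_\infty$ and $\|\hat\gamma-\gamma\|_1$ are both $O_P(n^{-1/4})$, then $(R_n-\alpha)_+=O_P(n^{-1/2})$.*

The proof is in Appendix A.2. It measures the sampling error of the weights in $L_1$. Moving the cutoff from $\hat t$ to $t^\circ$ then costs $n^{-1/2}$ whichever model is correct, whereas in $L_2$ it can cost $n^{-1/4}$. This is why one argument covers all cases.

### 4.3 Optimality with Observational Data

Let $g^*$ be the rule (3.4) computed from the true $\mu_0,\mu_1$.

**Theorem 4.3** (JE, Theorem 5.4). *Suppose Assumption 4.1 holds, $s(X)$ has no point mass, and $\|\hat g-g^*\|_2+\|\hat\gamma-\gamma\|_2+\|\hat s-s\|_2=o_P(1)$. Let $\hat\pi$ treat when $p^{\rm obs}_{n+1}\le\alpha$ and $\hat s(X_{n+1})<0$. Then $\mathbb E[Y_{n+1}(\hat\pi(X_{n+1}))]\to\mathrm{Welfare}(\pi^*)$.*

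The proof is in Appendix A.3.

## 5 Discussion

The finite-sample safety of CPL rests on two facts: a harmed unit has proxy label zero in both arms, and inverse-probability weights have conditional mean one. A shift between calibration and test distributions appears only after conditioning on selection, and the proof never does so.

We have not revisited the supplementary results in JE's Appendix A. These concern maximizing the treated fraction, optimal randomized policies, and generic estimated weights.

## Appendix A. Technical proofs

We repeatedly use $\mathbb E[B\mid X,T,G]=b_T(X)\ge\gamma(X)$, which follows from Assumption 2.1.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *Suppose $s(X)$ has no point mass. Then $\gamma(X)>0$ almost surely and $\pi^*$ solves (3.3). Suppose further that $\hat s(X)\to s(X)$ in probability, and that a statistic $p$ satisfies*

$$
p-\alpha=\kappa_n\big(P[\gamma I_\sigma]-\alpha\big)+o_P(1), \tag{A.1}
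$$

*where $\kappa_n$ exceeds a positive constant with probability tending to one. Then $\mathbf 1\{p\le\alpha,\ \sigma<0\}=\pi^*(X_{n+1})$ with probability tending to one.*

**Proof.** If $\gamma=0$ then $s\in\{0,\pm\infty\}$, so $\gamma>0$ almost surely. The function $H$ is continuous and nondecreasing, with $H(-\infty)=0$. Thus $r^*$ is finite and $H(r^*)\le\alpha$, with equality if $r^*<0$. For any feasible $\pi$ we have $(\pi^*-\pi)(\tau+r^*\gamma)=(\pi^*-\pi)\gamma(r^*-s)\ge0$. Hence
$$P[\tau(\pi^*-\pi)]\ge-r^*\big(H(r^*)-P[\gamma\pi]\big)\ge0,$$
and $\pi^*$ is optimal.

Since $s(X)\ne s(X_{n+1})$ almost surely, $I_\sigma=\mathbf 1\{s(X)\le s(X_{n+1})\}$ with probability tending to one. Therefore $P[\gamma I_\sigma]=U+o_P(1)$, where $U=H(s(X_{n+1}))$ has a law that does not depend on $n$.

The set $\{H=\alpha\}$ is a possibly empty interval of zero $dH$-measure. As $\gamma>0$, it is also null for the law of $s(X)$, so $U\neq\alpha$ almost surely. By (A.1), $(p-\alpha)/\kappa_n=U-\alpha+o_P(1)$. Also $s(X_{n+1})\neq0$ almost surely. So, with probability tending to one, the decision equals $\mathbf 1\{U\le\alpha,\ s(X_{n+1})\le0\}=\pi^*(X_{n+1})$. ∎

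**Proof of Theorem 3.2.** Since $\gamma>0$, consistency of the $\hat\mu_k$ gives $\hat s(X)\to s(X)$ in probability. It also shows that the conditions $\hat\tau(X_{n+1})>0$ and $\sigma<0$ agree with probability tending to one.

Under (3.4), $Gw\le\bar W:=T/e(X)+(1-T)/(1-e(X))$, a fixed variable with mean 2. Condition on the training sample and $X_{n+1}$, and let $f$ be $Gw$ or $GwBI_\sigma$. Truncating $f$ at $K$ gives
$$\mathbb E|P_nf-Pf|\le K/\sqrt n+2\,\mathbb E(\bar W-K)_+,$$
which tends to zero for $K=n^{1/4}$. Moreover, $P[Gw]=1$ and $w(X_{n+1})\le1/\min\{e(X_{n+1}),1-e(X_{n+1})\}=O_P(1)$. Hence
$$p_{n+1}=P[GwBI_\sigma]+o_P(1)=P[b_{\hat a}I_\sigma]+o_P(1).$$
Because $\hat a$ minimizes the estimated $b_k$,
$$0\le b_{\hat a}-\gamma\le|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|.$$
So (A.1) holds with $\kappa_n=1$. Lemma A.1 and boundedness of the outcomes finish the proof. ∎

### A.2 Proof of Theorem 4.2

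Fix a training sample satisfying (i)–(iv). The stochastic bounds below have constants depending only on $c,C,\eta$ and $\sup_n\sqrt n\,\delta_n$, so they also hold unconditionally. Write $\psi,\Sigma,v$ for $\psi_{t^\circ},\Sigma_{t^\circ},v_{t^\circ}$.

**Lemma A.2.** *With probability tending to one, the balancing weights are $\hat v_i=\hat v(X_i)$ for a function $\hat v=\psi_{\hat t}^\top\hat\theta$ that is positive on $\mathcal X$. Moreover, $\sup_x\hat v(x)=O_P(1)$ and $P_n|\hat v-v|=O_P(n^{-1/2})$.*

**Proof.** Let $u=K/\sqrt n\le\eta$. By (iii) and Chebyshev's inequality at $t^\circ\pm u$, we have $|\hat t-t^\circ|\le u$ outside an event of probability at most $2/(cK)^2$. In that case $|I_{\hat t}-I_{t^\circ}|\le I_{t^\circ+u}-I_{t^\circ-u}$, whose mean is at most $2Cu$ by (iv). Markov's inequality gives
$$(P+P_n)|I_{\hat t}-I_{t^\circ}|=O_P(n^{-1/2}).$$

Combine this with Chebyshev's inequality for the fixed bounded features $\psi$. Both $\hat\Sigma:=P_n[G\psi_{\hat t}\psi_{\hat t}^\top]$ and $\Sigma_{\hat t}$ equal $\Sigma+O_P(n^{-1/2})$. Both $P_n\psi_{\hat t}$ and $P\psi_{\hat t}$ equal $P\psi+O_P(n^{-1/2})$. In particular, $\hat\Sigma$ is invertible with probability tending to one.

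Drop the sign constraint for the moment, so that (4.1) is feasible. Projecting a weight vector onto the span of the three feature columns preserves (4.1) and does not increase its norm. The unique minimizer therefore has the form $\hat v=\psi_{\hat t}^\top\hat\theta$, and (4.1) gives $\hat\Sigma\hat\theta=P_n\psi_{\hat t}+O(\delta_n)$.

It follows that both $\hat\theta$ and $\Sigma_{\hat t}^{-1}P\psi_{\hat t}$ equal $\Sigma^{-1}P\psi+O_P(n^{-1/2})$. Together with the display above, this gives the two stated bounds. It also gives $\sup_x|\hat v-v_{\hat t}|=O_P(n^{-1/2})$. By (ii), $\hat v>0$ with probability tending to one, so it solves the sign-constrained program too. ∎

We record three consequences. Put
$$\hat F(t)=P_n[G\hat vBI_t],\qquad F(t)=P[GvBI_t],\qquad \rho=qv.$$
The function $\rho$ is bounded and satisfies $\rho\ge c^2$.

First, on the event of Lemma A.2, $P_n[G\hat v]=1$ and $\hat F$ is nondecreasing with values in $[0,1]$. Hence

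$$
\hat F(\sigma)\le p_{n+1}^{\rm obs}\le\hat F(\sigma)+\hat v(X_{n+1})/n. \tag{A.2}
$$

Second, for any $t$ independent of the labeled units, Lemma A.2 and Chebyshev's inequality give

$$
\hat F(t)=F(t)+O_P(n^{-1/2}), \tag{A.3}
$$

with tail bounds that do not depend on $t$.

Third, $P[\rho\psi]=P\psi$ by the definition of $v$. The second coordinate, with (iii) and (iv), gives

$$
P[\rho\hat\gamma I_{t^\circ}]=P[\hat\gamma I_{t^\circ}]=\alpha. \tag{A.4}
$$

**Proof of Theorem 4.2.** Always $R_n\le P\gamma$, so assume $P\gamma>\alpha$. By (iv), $L(t)=P[\gamma I_t]$ rises continuously from $0$ to $P\gamma$. Choose $t_0$ with $L(t_0)=\alpha$, and let
$$D=\gamma I_{t_0}-\hat\gamma I_{t^\circ}=\gamma(I_{t_0}-I_{t^\circ})+(\gamma-\hat\gamma)I_{t^\circ}.$$
Then $|D|\le1$ and $PD=0$. The first term on the right has constant sign, so its $L_1$ norm equals the absolute value of the mean of the second. Thus $\|D\|_1\le2\|\hat\gamma-\gamma\|_1$.

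Since $qw=1$ and $\tilde w$ is a coordinate of $\psi$,
$$v-\tilde w=\psi^\top\Sigma^{-1}P[q\psi(w-\tilde w)].$$
Hence $|\rho-1|=q|v-w|\le|\tilde w-w|+C_1\|\tilde w-w\|_1$ for a constant $C_1$. By (A.4) and Hölder's inequality, applied in both orders,

$$
\big|P[\rho\gamma I_{t_0}]-\alpha\big|=\big|P[(\rho-1)D]\big|\le C_2\Delta_n \tag{A.5}
$$

for a constant $C_2$.

Fix $K>0$ and set $\varepsilon=(C_2\Delta_n+K/\sqrt n)/c^2$. If $P\gamma\le\alpha+\varepsilon$, then $R_n\le\alpha+\varepsilon$. Otherwise, choose $t_1>t_0$ with $L(t_1)=\alpha+\varepsilon$. Using $b_T\ge\gamma$, then $\rho\ge c^2$, then (A.5),
$$F(t_1)\ge P[\rho\gamma I_{t_1}]\ge P[\rho\gamma I_{t_0}]+c^2\varepsilon\ge\alpha+K/\sqrt n .$$

By (A.3), $\hat F(t_1)>\alpha$ with probability tending to one as $n\to\infty$ and then $K\to\infty$. In that case (A.2) shows that only units with $\hat s<t_1$ are treated, so $R_n\le L(t_1)=\alpha+\varepsilon$. This proves the bound, and (b) is immediate.

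By (i), $\|\tilde w-w\|_\infty$ is bounded, so either hypothesis in (a) gives $\Delta_n=o_P(1)$. Since $R_n\le1$, (a) follows. ∎

### A.3 Proof of Theorem 4.3

We have
$$F(t)-P[\rho\hat\gamma I_t]=P[v\hat g\,(b_T-\gamma)I_t]+P[\rho(\gamma-\hat\gamma)I_t].$$
Because $g^*(X,T)\,(b_T-\gamma)=0$, this is $O(\|\hat g-g^*\|_1+\|\hat\gamma-\gamma\|_1)=o_P(1)$, uniformly in $t$. Apply (A.2)–(A.4) at $t=\sigma$, which is independent of the labeled units:
$$p^{\rm obs}_{n+1}-\alpha=P[\rho\hat\gamma(I_\sigma-I_{t^\circ})]+o_P(1).$$

As $\hat\gamma(I_\sigma-I_{t^\circ})$ has constant sign, the expectation equals $\kappa_n(P[\hat\gamma I_\sigma]-\alpha)$ for some $\kappa_n\in[c^2,\sup\rho]$. Replacing $\hat\gamma$ by $\gamma$ costs $o_P(1)$, so (A.1) holds. Lemma A.1 and boundedness of the outcomes complete the proof. ∎
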